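# Trading Attack Radius for Training Time in Adversarially Robust Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal decision trees can be found by dynamic programming, and the leaves of a given tree can be labeled optimally against an attacker. Choosing the splits against an attacker is still done by heuristics or by exhaustive search. We ask how well the splits can be chosen when the learned tree must withstand $l_\infty$ perturbations of radius $\epsilon$ and is compared with the best tree at radius $C\epsilon$, for an integer $C\ge1$. For $n$ samples, $m$ features, depth $d$ and $s$ leaves, we give an algorithm with runtime $(nm)^{O(d)}$ whose adversarial training error is within a factor $s^{2/C}$ of that optimum. We also prove a matching lower bound. Under the randomized Exponential Time Hypothesis there is a constant $c>0$ such that, for $s=2^d$ and $1\le C\le cd$, the factor $s^{c/C}$ cannot be reached in time $(nm)^{2^{cd}}$. This remains true, with a smaller $c$, when the learner may use $s^K$ leaves for any fixed $K$. Under this hypothesis, constant-factor approximation at the cost of dynamic programming therefore becomes possible exactly at slack $C=\Theta(d)$.

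**Keywords:** Decision trees · Adversarial examples · Hardness of approximation

## 1 Introduction

Small decision trees are used where people need to inspect a model. In many of these applications an attacker can also modify the inputs, so we want a small tree that predicts correctly on a whole neighborhood of each sample.

Vos and Verwer [26] solved one part of this problem: once the splits are fixed, the best leaf labels follow from a minimum vertex cover. Their motivation was the remaining part, the choice of splits. Greedy robust learners [6,7,24] lose quality as trees get deeper, and exact solvers [25] only handle very shallow trees. Without an attacker, dynamic programming finds an optimal tree of depth $d$ in time $(nm)^{O(d)}$. With an attacker, the general guarantee is that of enumeration, $(nm)^{O(2^d)}$.

We determine how much robustness can be obtained without paying for this second exponential. The learner is given a *slack* $C$: it is attacked with radius $\epsilon$, while the tree it competes with is attacked with radius $C\epsilon$. We prove three results about the adversarial error on a given dataset.

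- Dynamic programming followed by relabeling approximates the best tree with $s$ leaves within a factor $s^{2/C}$, without extra leaves or depth (Theorem 1).
- An ordinary tree of depth $d$, trained on randomly rounded data, can be made robust by post-processing, at an expected additive cost of $2d/C$ (Theorem 2).
- Under the randomized Exponential Time Hypothesis, for $s=2^d$ and $C\le cd$, the factor $s^{c/C}$ cannot be reached in time $(nm)^{2^{cd}}$, even with $s^K$ leaves. Here $c>0$ depends on $K$ (Theorem 3).

To our knowledge these are the first matching approximation bounds for robust decision tree learning. Most of the work is in the lower bound. It has to defeat trees that choose their own thresholds and combine several predictions, using an attacker that is up to $\Omega(d)$ times weaker than the one the best tree withstands.

## 2 Background Information

### 2.1 Optimal Decision Tree Learning

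A dataset has $n$ samples in $\mathbb R^m$ with labels in $\{0,1\}$. A decision node sends $x$ left if $x_i\le t$ and right otherwise, so every node corresponds to a box, its *cell*. The ordinary error is a sum over the leaves, and the two subtrees of a node can therefore be optimized separately. This gives dynamic programs for bounded depth [8,20] and for bounded dimension [16]. Superpolynomial lower bounds for ordinary tree learning are known [17], but the runtime $(nm)^{O(d)}$ is always available.

### 2.2 Robust Decision Trees and Relabeling

Let $B(x,\epsilon)$ be the closed $l_\infty$ ball around $x$. The *adversarial error* $\mathrm{err}_\epsilon(\mathcal T)$ is the fraction of samples whose ball meets a leaf of $\mathcal T$ with the wrong label. We write $\mathrm{OPT}_\epsilon(d,s)$ for its minimum over trees of depth at most $d$ with at most $s$ leaves.

A ball can meet many wrong leaves but counts only once, so this error is not a sum over leaves. For fixed splits it can still be minimized in polynomial time by *robust relabeling* [26, Theorem 1]. For the choice of splits, Moshkovitz et al. [19] give guarantees when the data is linearly separable with a margin. We make no assumption on the data.

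### 2.3 Slack in the Radius

Comparing with the optimum at a larger radius has been studied for halfspaces [9] and for sample complexity [3]. Our upper bounds build on the idea that a random partition rarely cuts a small ball [4], which Głuch and Urbanke [13] used to make classifiers robust. Controlling samples that go to both sides of a split by a power of the subtree size is in the spirit of Indyk's nearest neighbor structure [15].

### 2.4 Hardness of Approximation

We use the randomized Exponential Time Hypothesis (ETH) in the form given by sparsification [14]: no bounded-error algorithm decides 3-SAT on $N$ clauses in time $2^{o(N)}$.

Our reduction uses the routing arithmetization of [21] and the plane test of Raz and Safra [22], with few directions as in [18]. Games with very long answers appear in [1,10], and random sets of answers in the set cover reduction of [12]. Lemma 3 extends a Brunn–Minkowski argument of Vander Woude et al. [23] from partitions to lists.

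## 3 Robust Trees by Dynamic Programming

We charge a sample once for *every* wrong leaf that its ball meets. Let $W_\epsilon(\mathcal T)$ be the average charge. Then $\mathrm{err}_\epsilon\le W_\epsilon$, and $W_\epsilon$ is a sum over leaves. Algorithm 1 minimizes it. The algorithm does not need to know $C$.

> **Algorithm 1.** Robust tree by dynamic programming
>
> **Input:** dataset, radius $\epsilon$, depth limit $d$, leaf limit $s$
>
> 1. For feature $i$, take as candidate thresholds $-\infty$ and the values $x_i\pm\epsilon$ of all samples.
> 2. With memoization, compute $\mathrm{cost}(R,d',s')$ for a cell $R$ as the smallest of:
>    - for $y\in\{0,1\}$, the number of samples with a label other than $y$ whose ball meets $R$;
>    - if $d'\ge1$, for each candidate split of $R$ into $R_1,R_2$ and all positive $s_1,s_2$ with $s_1+s_2=s'$, the sum $\mathrm{cost}(R_1,d'-1,s_1)+\mathrm{cost}(R_2,d'-1,s_2)$.
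> 3. Take a tree attaining $\mathrm{cost}(\mathbb R^m,d,s)$ and robustly relabel it.

**Theorem 1.** *For every integer $C\ge1$, the tree $\mathcal T$ returned by Algorithm 1 satisfies*
$$\mathrm{err}_\epsilon(\mathcal T)\le s^{2/C}\cdot\mathrm{OPT}_{C\epsilon}(d,s).$$

The proof moves the thresholds of an optimal tree so that small balls meet few leaves. In an unbalanced tree, the moves must be biased according to the sizes of the two subtrees.

**Lemma 1.** *The thresholds of a tree with $s$ leaves can be moved at random, each by at most $(C-1)\epsilon$, so that every ball $B(x,\epsilon)$ meets at most $s^{2/C}$ leaves in expectation.*

*Proof.* Consider a node $x_i\le t$ whose subtrees have $s_L$ and $s_R$ leaves. Put $a=s_L^{2/C}$ and $b=s_R^{2/C}$. Independently of other nodes, move its threshold to $\theta_j=t+(2j-C-1)\epsilon$ with probability
$$p_j=a^{j-1}b^{C-j}/Z,\qquad j=1,\dots,C,$$
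where $Z$ normalizes. The ball can go left only if $\theta\ge x_i-\epsilon$, and right only if $\theta<x_i+\epsilon$. By induction it suffices to show
$$V:=a\Pr[\theta\ge x_i-\epsilon]+b\Pr[\theta<x_i+\epsilon]\le(s_L+s_R)^{2/C}.$$

The interval $[x_i-\epsilon,x_i+\epsilon)$ contains at most one $\theta_j$. If it contains none, then $V\le\max(a,b)$. If it contains $\theta_j$, then $V=a\sum_{l\ge j}p_l+b\sum_{l\le j}p_l$. This does not depend on $j$, because $ap_j=bp_{j+1}$. Taking $j=C$ and $j=1$ gives
$$V=b+a^C/Z=a+b^C/Z.$$
By symmetry assume $u:=s_L/s_R\le1$. The AM–GM inequality gives $Z\ge C(ab)^{(C-1)/2}$. Since $u\le2\ln(1+u)$,
$$V\le b\Big(1+\tfrac1C(a/b)^{(C+1)/2}\Big)\le b\,(1+u/C)\le b\,(1+u)^{2/C}=(s_L+s_R)^{2/C}.\qquad\square$$

*Proof of Theorem 1.* Take a tree $\mathcal T^*$ attaining $\mathrm{OPT}_{C\epsilon}(d,s)$ and remove its empty leaves. Obtain $\mathcal T'$ from it by Lemma 1.

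Suppose a point $x'$ reaches some leaf of $\mathcal T'$. In each feature $i$, the interval of radius $(C-1)\epsilon$ around $x'_i$ meets every half-line that defines the corresponding leaf of $\mathcal T^*$. That leaf is nonempty, so it meets $B(x',(C-1)\epsilon)$.

Hence a sample on which $\mathcal T^*$ is correct at radius $C\epsilon$ is not charged in $\mathcal T'$. Every other sample has expected charge at most $s^{2/C}$. Some outcome therefore satisfies $W_\epsilon(\mathcal T')\le s^{2/C}\,\mathrm{OPT}_{C\epsilon}(d,s)$.

Round each threshold of this tree down to the nearest candidate. This preserves all comparisons with endpoints of balls and keeps empty cells empty, so $W_\epsilon$ does not increase. Algorithm 1 finds a tree whose $W_\epsilon$ is at least as small, and relabeling does not increase its adversarial error. □

At most $(6nm+1)^d$ cells are described by $d$ or fewer candidate tests, and we may assume $s\le2^d$. The runtime is therefore $(nm)^{O(d)}$. There are also at most $(2n+3)^{2m}$ cells in total. For fixed $m$, the algorithm thus runs in time polynomial in $n$ and $s$ even without a depth limit.

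### 3.1 Post-processing an Ordinary Tree

When the slack is large compared to the depth, an existing learner can be used unchanged. Let $\tilde D$ be the following distribution. Pick a random sample, and independently round each feature to one of the two neighboring multiples of $w=C\epsilon$, preserving its expectation. Write $e(\mathcal T)$ for the ordinary error on $\tilde D$.

**Theorem 2.** *Every tree satisfies $e(\mathcal T)\le\mathrm{err}_{C\epsilon}(\mathcal T)$. Conversely, from a tree $\mathcal T$ of depth at most $d$ we can obtain, by deleting redundant tests and randomly moving thresholds, a tree $\mathcal T'$ with*
$$\mathbb E\,\mathrm{err}_\epsilon(\mathcal T')\le e(\mathcal T)+2d/C.$$

*Proof.* Rounding moves a sample by at most $w$, which gives the first claim.

On rounded data every test has the form $x_i\le jw$. Delete tests that repeat a pair $(i,j)$ from higher on their path. Draw independent uniform $\theta_{ij}\in[jw,(j+1)w)$ and replace each test by $x_i\le\theta_{ij}$. For every $x$, the prediction $\mathcal T'(x)$ is distributed as the prediction of $\mathcal T$ on the rounded $x$.

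The ball $B(x,\epsilon)$ stays in the leaf of $x$ unless some threshold on the path of $x$ is within $\epsilon$ of the tested feature. Given that a node is reached, its threshold is still uniform. So this happens with probability at most $2\epsilon/w=2/C$ at each of at most $d$ levels. □

If a learner comes within $\alpha$ of the best ordinary error at depth $d$ on $\tilde D$, post-processing gives expected adversarial error at most $\mathrm{OPT}_{C\epsilon}(d,2^d)+\alpha+2d/C$. Relabeling can only improve this.

## 4 Hardness of Improving the Trade-Off

**Theorem 3.** *Assume randomized ETH. For every integer $K\ge1$ and every $\delta\in(0,1/4)$ there is a constant $c>0$ with the following property. Let $C=C(d)$ be a polynomial-time computable integer with $1\le C\le cd$ for all large $d$. No bounded-error algorithm with runtime $(nm)^{2^{cd}}$ can, given a dataset, $d$ and $\epsilon$, distinguish between:*

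- ***Yes:*** *some tree of depth at most $d$ has $\mathrm{err}_{C\epsilon}\le\delta\,2^{-cd/C}$.*
- ***No:*** *every tree with at most $2^{Kd}$ leaves has $\mathrm{err}_\epsilon\ge1/2-\delta$.*

The adversarial error of a given tree is easy to compute. Theorem 3 therefore excludes the approximation factor $2^{cd/C}=s^{c/C}$ for $s=2^d$, even with $s^K$ leaves. In particular it excludes every constant factor when $C=o(d)$, whereas Theorem 1 gives a constant factor when $C=\Omega(d)$.

In the reduction, a tree reads an address from the features that the attacker moves. At that address it finds a question, and its answer selects a noisy copy of the label. For a satisfiable formula, all reachable copies can be made wrong on the same few samples. For an unsatisfiable formula, a small ball contains many points that use independent copies, and the attacker needs only one of these points to be misled.

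### 4.1 A Game with a Hidden Secret

A large tree can read several questions. We therefore need a game that stays sound when the players do so.

**Lemma 2.** *For every integer $H\ge1$ there is $\gamma>0$ such that a 3-CNF formula with $N$ clauses, $N$ large, can be turned in time $2^{O(N^{1-\gamma})}$ into:*

- *at most $N$ secrets, each with at most $2^{N^{1-\gamma}}$ possible colors;*
- *at most $N$ questions, each of which is a set of secrets;*
- *for each question $u$, a set $\Sigma_u$ of at most $2^{N^{1-\gamma}}$ answers, where an answer $\alpha$ gives a color $\alpha(v)$ to every $v\in u$.*

*Call a uniformly random question containing $v$ a view of $v$. Then the following hold.*

*(a) If the formula is satisfiable, some coloring of all secrets restricts to an answer on every question.*

*(b) Suppose it is unsatisfiable. Draw a uniform secret $v$ and give each of two non-communicating players $H$ independent views of $v$. Each player answers one of its views or abstains. The probability that both give $v$ the same color is at most $N^{-\gamma}$.*

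*Proof.* **Parameters.** Choose powers of two $g$ and $r$ with $4N\le g^3<32N$ and $r=\Theta(N^{\gamma_0})$, where $\gamma_0=1/(10(H+1))$. Put $\Delta=12g$. Choose a power of two $q$ with $\Delta r\le q=O(\Delta r)$ such that $rq=Q^{H+1}$ for a power of two $Q$. Let $G$ be an additive subgroup of $\mathbb F=\mathbb F_q$ of size $g$.

**Step 1: polynomial identities.** Fix distinct nonzero $e',e''\in G^3$. Place the three literals of each clause at points $x,x+e',x+e''$ of $G^3$, using a different coset of $\{0,e',e'',e'+e''\}$ for each clause. Let $\psi$ be a permutation of $G^3$ that cycles through the occurrences of each variable and fixes the other points. By Beneš routing [5], $\psi=\psi_1\circ\dots\circ\psi_w$ with $w=O(\log N)$, where $\psi_i(x)\in\{x,x+e_i\}$ for some $e_i\in G^3$.

The formula is satisfiable exactly when there are functions $f_0,\dots,f_w:G^3\to\mathbb F$ such that:

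- $f_i=f_{i-1}\circ\psi_i$ for all $i\ge1$, and $f_w=f_0$;
- in each clause, $f_0$ takes the satisfying value, 0 or 1, at one of the literals.

For each shift $e$ that occurs, introduce a further unknown $f^e$ with the identity $f^e(x)=f(x+e)$. The conditions then say that
$$f_i-(1-\sigma_i)f_{i-1}-\sigma_if_{i-1}^{e_i},\qquad f_w-f_0,\qquad \chi\,(f_0-\tau_0)(f_0^{e'}-\tau_1)(f_0^{e''}-\tau_2)$$
vanish on $G^3$, for known 0/1-valued functions $\sigma_i,\chi,\tau_j$.

Extend all functions to polynomials of degree below $g$ in each variable. The displayed expressions then have degree at most $\Delta$. Such a polynomial vanishes on $G^3$ exactly when it equals $\sum_{j=1}^3R_j(x)\prod_{z\in G}(x_j-z)$ for some $R_j$ of degree at most $\Delta$ [2]. Add these $R_j$ to the unknowns.

We obtain identities $\Phi(x,P(x),P(x+e))=0$ on $\mathbb F^3$ in a tuple $P$ of $O(\log N)$ unknown polynomials. Each identity has one shift $e$, possibly zero. If the formula is satisfiable, there is a solution of degree at most $\Delta$. A solution of any degree yields a satisfying assignment. If $P$ has degree at most $2\Delta$, each left-hand side has degree at most $8\Delta$.

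**Step 2: secrets and colors.** Fix $r$ values of $\lambda\in\mathbb F$, called directions. The secrets are the $M=rq$ planes $x_1+\lambda x_2+\lambda^2x_3=\mu$ with $\mu\in\mathbb F$. Two planes with different directions meet in a line, and three meet in a point. A color of a plane is a tuple of polynomials of degree at most $\Delta$ on it, one for each unknown.

Two colored planes are *compatible* if they are not parallel, agree on their common line, and satisfy each identity whenever $x$ lies in one plane and $x+e$ in the other. We claim:

$(*)$ *If the formula is unsatisfiable, then in every coloring the fraction $\beta$ of compatible ordered pairs is below $16/\sqrt r$.*

Join two planes by an edge if their colors agree on their intersection. Parallel planes are thus adjacent. Two non-adjacent planes agree on at most $\Delta$ points of their line. A common neighbor is parallel to one of them or passes through such a point. So they have at most $2q+\Delta r\le\zeta M$ common neighbors, where $\zeta=3/r$.

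Following [22], we delete edges until every component is a clique. If a vertex has positive degree at most $\sqrt\zeta M$, isolate it. Otherwise pick a vertex with a non-neighbor in its component, and cut its closed neighborhood off from the rest of that component.

Deleted edges always end up between components, so the bound on common neighbors remains valid inside components. A cut of the second kind therefore deletes at most $\zeta M$ edges for each vertex in the rest of the component. This is at most $\sqrt\zeta$ times the number of pairs it separates. In total at most $2\sqrt\zeta M^2$ edges are deleted, which is at most a fraction $7/\sqrt r$ of the ordered pairs.

Suppose $\beta\ge16/\sqrt r$. At least $\beta M^2/2$ compatible pairs remain. Hence some clique $J$ contains at least $\beta M|J|/2$ of them. It follows that $|J|\ge\beta M/2\ge8\sqrt r\,q$, and that $J$ contains at least $64M^2/r$ compatible pairs.

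Since $|J|>q+2\Delta r$, two directions each have more than $2\Delta$ planes in $J$. Use their linear forms as coordinates $y_1,y_2$. Interpolating in $y_1$ through $\Delta+1$ planes of $J$ in the first direction gives a tuple $P$ of total degree at most $2\Delta$ and degree at most $\Delta$ in $y_1$.

On a plane of $J$ in the second direction, $P$ and the color agree for $\Delta+1$ values of $y_1$, so they coincide. On any other plane of $J$ they then agree on more than $2\Delta$ parallel lines, so they coincide there too.

Some identity fails for $P$, and its left-hand side has at most $8\Delta q^2$ zeros. A compatible pair $(\Pi,\Pi')$ in $J$ makes it vanish on the line $\Pi\cap(\Pi'-e)$. For two fixed directions these lines are disjoint, so at most $8\Delta q$ such pairs exist. Thus $J$ has at most $8\Delta qr^2\le8M^2/r$ compatible pairs. This contradiction proves $(*)$.

**Step 3: questions.** Identify the $M$ secrets arbitrarily with $\mathbb F_Q^{H+1}$. The questions are the affine hyperplanes of this space. There are at most $2M\le N$ of them. An answer colors the secrets of a question so that every two non-parallel planes among them are compatible. Restricting a solution of the identities to the planes proves (a).

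Since $Q\ge N^{1/(3(H+1))}$, the number of bits in an answer is
$$\frac MQ\cdot O(\Delta^2\log^2N)=O\!\left(\frac{Nr^2\log^2N}{Q}\right)\le N^{1-\gamma_0}.$$

For (b), let the players be deterministic and succeed with probability $p$. Color each secret by running the second player on fresh views of it, arbitrarily if that player abstains. By averaging, there is a fixed coloring with which the first player agrees at $v$ with probability at least $p$.

Given the first player's views, $v$ is uniform in their intersection, an affine subspace with at least $Q$ points. Draw a second secret $v'$ independently from this subspace. By Jensen's inequality, the player's answer agrees with the fixed coloring at both $v$ and $v'$ with probability at least $p^2$. In that event the two planes are equal, parallel or compatible.

They are equal with probability at most $1/Q$. Otherwise $(v,v')$ is a uniform pair of distinct secrets, by affine symmetry. So $(*)$ gives
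$$p^2\le1/Q+2\,(1/r+16/\sqrt r),$$
and $\gamma=\gamma_0/5$ suffices. □

### 4.2 Lists in a Small Ball

Suppose each point of a cube carries a short list of colors, and every color is rare. The next lemma shows that a typical small ball contains many disjoint lists. It is the source of the exponent $d/C$.

**Lemma 3.** *Let $X\subseteq[0,1]^k$, and let $L$ assign to each $x\in X$ a set of at most $H$ colors from a finite palette. Assume its level sets are finite unions of boxes, and that each color occurs on a set of volume at most $2^{-\gamma k}$. Let $0<\rho\le1$ and let $t\ge1$ be an integer. Then every $x\in X$ outside a set of volume at most*
$$H^2\,H!\;t^H\;2^{-\gamma\rho k/(2H)}$$
*has the following property: for each set $Y$ of at most $t$ colors, some $x'\in X\cap B(x,\rho)$ has $L(x')\cap Y=\emptyset$.*

*Proof.* Call a set of colors $Z$ a *core* of a region $R$ if, for each $Y$ with $|Y|\le t$, some $x'\in X\cap R$ has $L(x')\cap Y\subseteq Z$. A core of $R$ is a core of every larger region. We must show that $\emptyset$ is a core of $B(x,\rho)$ for most $x$.

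A region has at most $j!\,t^j$ inclusion-minimal cores of size $j$. Otherwise the sunflower lemma [11] gives $t+1$ of them whose pairwise intersections all equal one smaller set $Z$. Any $Y$ misses the part outside $Z$ of one of these cores. So $Z$ would be a core, contradicting minimality.

Put $\lambda=\rho/H$. For $i=0,\dots,H$, let $f_i(x)$ be a smallest core of $B(x,i\lambda)$ contained in $L(x)$, with ties broken in a fixed order. It exists because $L(x)$ is a core. The sizes $|f_i(x)|$ do not increase with $i$. Hence if $f_H(x)\ne\emptyset$, then $x$ lies in one of the $H$ sets
$$X_i=\{x\in X:|f_i(x)|=|f_{i+1}(x)|\ge1\},\qquad 0\le i<H.$$

Fix $i$ and a point $y\in\mathbb R^k$. For $x\in X_i\cap B(y,\lambda/2)$, the set $f_i(x)$ is a core of $B(y,(i+\frac12)\lambda)$. It is a minimal one, since a smaller core inside it would be a core of $B(x,(i+1)\lambda)$ contained in $L(x)$. So $f_i$ takes at most $H\cdot H!\,t^H$ values on $X_i\cap B(y,\lambda/2)$.

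Let $F$ be a level set of $f_i$ in $X_i$, and put $F^+=F+[-\lambda/2,\lambda/2]^k$. The lists on $F$ share a color, so $\mathrm{vol}(F)\le2^{-\gamma k}$. The Brunn–Minkowski inequality gives
$$\mathrm{vol}(F^+)\ge\big(\mathrm{vol}(F)^{1/k}+\lambda\big)^k\ge(1+\lambda2^\gamma)^k\,\mathrm{vol}(F).$$
The sets $F^+$ lie in a cube of side $1+\lambda$ and cover each point at most $H\cdot H!\,t^H$ times. Therefore
$$\mathrm{vol}(X_i)\le H\cdot H!\,t^H\left(\frac{1+\lambda}{1+\lambda2^\gamma}\right)^k.$$
By weighted AM–GM, $(1+\lambda2^\gamma)/(1+\lambda)\ge2^{\gamma\lambda/(1+\lambda)}\ge2^{\gamma\lambda/2}$. Summing over $i$ completes the proof. □

### 4.3 The Data Distribution

Put $h=6K+1$ and $H=h2^h$, and apply Lemma 2 to a formula with $N$ clauses. Set
$$k=\lceil\log_2N\rceil,\qquad d=6k,\qquad \epsilon=\frac1{4C},\qquad \rho=\frac1{16C}.$$
Encode questions as $k$-bit strings. Let $\eta$ be the largest power of two not exceeding $\delta2^{-cd/C}$. The constant $c$ is chosen below.

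**Address features.** The first $k$ features lie in $[0,1)$. The *address* of a point $z\in\mathbb R^k$ is the string $(\mathbf 1[z_i>1/2])_{i\le k}$. We write $\bar z$ for $z$ rounded down to multiples of $\rho$.

**Memory features.** All other features are binary and store *items*. For each address $a$ there is a $k$-bit *question item*. There is also a one-bit *flag* $(a,u,\alpha)$ for every question $u$ and every $\alpha\in\Sigma_u$.

Each item has $2^k$ *slots* and a uniformly random $k$-bit *key*, which is stored in $k$ features. The item's value is written in the slot named by its key, and its other slots hold zeros. Each bit $z$ of each slot is stored in two features as $(\mu,\mu\oplus z)$, with its own uniformly random *mask* $\mu$. All keys and masks are independent.

**Drawing a sample.** Independently draw a uniform label $y$, a uniform point $x\in[0,1)^k$ and a uniform secret $v$. Draw an independent view $u_a$ of $v$ for every address $a$. Let $E$ contain each color of $v$ independently with probability $\eta$.

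The address features are $\bar x$. An address is *valid* if it is the address of a point of $B(\bar x,1/4)$. At a valid address $a$, the question item is $u_a$, and
$$\text{flag }(a,u,\alpha)=1\iff u=u_a\ \text{ and }\ \big(y=1\text{ or }\alpha(v)\in E\big).$$
All items at other addresses are zero.

**Satisfiable formulas.** Take the coloring from Lemma 2(a), and let $\alpha_u$ be its restriction to $u$. Consider the following tree, with all thresholds at $1/2$. It reads the address $a$, the key of the question item at $a$, and that item $u$. It then reads the key of flag $(a,u,\alpha_u)$ and outputs this flag. Its depth is $k+k+2k+k+2\le d$.

A perturbation of radius $C\epsilon=1/4$ leads to a valid address and changes no memory test. All answers $\alpha_{u_a}$ give $v$ the same color. So the attacker succeeds only when $y=0$ and this one color lies in $E$, which has probability $\eta/2$.

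### 4.4 Attacking an Arbitrary Tree

A *grid attack* leaves the memory unchanged and moves the address features by at most $\epsilon$, to multiples of $\rho$ in $[0,1)$.

**Lemma 4.** *Let $c$ be small enough in terms of $K$ and $\delta$, let $C\le cd$, and let $N$ be large. If the formula is unsatisfiable, every tree $\mathcal T$ with at most $S=2^{Kd}$ leaves has error at least $(1-\delta)/2$ against grid attacks on the above distribution.*

*Proof.* Let $z^1$ and $z^0$ be samples with labels 1 and 0 that share all other random choices. It suffices to show that $\mathcal T$ withstands grid attacks on both with probability at most $\delta$. We may assume that every test on a memory feature distinguishes 0 from 1.

**Step 1: paths are short.** A path *touches* a slot bit if it tests one of its two features. Put $D=Kd+k$. Obtain $\mathcal T_0$ by cutting off every path as soon as it has touched $D$ distinct slot bits, and labeling the new leaf 0. Wherever $\mathcal T_0$ predicts 1, so does $\mathcal T$.

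Because of the masks, the memory of $z^1$ is consistent with a given cut-off path with probability at most $2^{-D}$. There are at most $S$ such paths. So, except with probability $2^{-k}$, the two trees agree under all grid attacks on $z^1$.

**Step 2: paths open few items.** A path *opens* an item if it tests a feature of the slot named by the item's key. A fixed path of $\mathcal T_0$ touches at most $D$ slots, so it opens $h$ or more items with probability at most $(D2^{-k})^h$. We have $S(D2^{-k})^h=D^h2^{-k}=o(1)$.

From now on fix the masks, and fix keys for which every path opens fewer than $h$ items. All memory features outside the keyed slots are now constants.

**Step 3: lists.** Call an address *near* $x'\in[0,1)^k$ if it is the address of a point of $B(x',3/8)$. For a set $A$ of addresses, consider the memory that a sample with label 1 would have if $A$ were its set of valid addresses. Run $\mathcal T_0$ on this memory with address features $\bar x'$. Collect the color $\alpha(v)$ of every opened flag $(a,u_a,\alpha)$ with $a\in A$.

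Let $L(x')$ be the set of colors collected over all sets $A$ of addresses near $x'$. The map $L$ depends on $v$ and the views, but not on $x$ or $E$.

A run depends on $A$ and the views only at the addresses of opened items. We can explore all runs by branching on whether $a\in A$ each time a new near address is opened. This produces at most $2^h$ paths, with at most $H$ opened items in total. Thus $|L(x')|\le H$. Moreover, a player who knows $x'$ can find all the answers involved by requesting at most $H$ views, all at addresses near $x'$.

**Step 4: colors are rare.** Draw $x'$ and $x''$ independently and uniformly. They have no common near address if, in some coordinate, one is below $1/8$ and the other above $7/8$. This happens except with probability $(31/32)^k$.

In that case the two players request views at different addresses. Given $v$, their requests can be served from two independent batches of $H$ views. Applying Lemma 2(b) to each pair of their answers gives
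$$\mathbb E\,|L(x')\cap L(x'')|\le H^2N^{-\gamma}+H(31/32)^k\le2^{-2\gamma_1k},$$
for a constant $\gamma_1>0$ that depends only on $K$.

Let $V_b$ be the volume of the set of points whose list contains color $b$. The left-hand side above equals $\mathbb E\sum_bV_b^2$. So the colors with $V_b>2^{-\gamma_1k}$ occupy expected volume at most $2^{-\gamma_1k}$. Let $X$ be the set of points whose lists contain no such color. Since $x$ is independent of $L$, it lies in $X$ with probability $1-o(1)$.

**Step 5: the attack.** Apply Lemma 3 with $\gamma_1$, $\rho$ and $t=H\lceil\eta^{-H}\ln(4/\delta)\rceil$. The exceptional volume is at most
$$O_{K,\delta}(1)\cdot2^{\left(cH^2-\gamma_1/(192H)\right)d/C}.$$
As $d/C\ge1/c$, this is at most $\delta/4$ when $c$ is small enough.

Suppose $x\in X$ is not exceptional. We can then choose $t/H$ points of $X\cap B(x,\rho)$ with pairwise disjoint lists, each time taking $Y$ to be the union of the previous lists. Each list is contained in $E$ with probability at least $\eta^H$, independently of the others. So, except with probability $\delta/4$, one of these points $x'$ has $L(x')\subseteq E$.

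Move the address features of both samples to $\bar x'$. This is a grid attack, since $\|\bar x'-\bar x\|_\infty\le2\rho\le\epsilon$. Every valid address is near $x'$, since $1/4+2\rho\le3/8$. The run of $\mathcal T_0$ on the attacked $z^1$ is therefore one of the runs that define $L(x')$.

The two memories differ only at flags $(a,u_a,\alpha)$ with $a$ valid and $\alpha(v)\notin E$. The run opens no such flag, so it is also the run on the attacked $z^0$. If $\mathcal T$ withstands the attack on $z^1$, then by Step 1 this run ends in a leaf labeled 1. Hence $\mathcal T$ misclassifies the attacked $z^0$.

The excluded events have total probability at most $\delta/2+o(1)\le\delta$. □

### 4.5 From the Distribution to a Dataset

*Proof of Theorem 3.* The distribution has $m\le N^{O(1)}2^{N^{1-\gamma}}$ features. On the points used by grid attacks, trees with at most $S$ leaves compute at most $(O(mC))^S$ different functions. Draw $n=\Theta(S\log(mC)/\delta^2)$ samples, with a large enough constant. This number is polynomial in $N$.

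If the formula is unsatisfiable, Lemma 4, Hoeffding's inequality and a union bound give the No case with probability at least $0.99$. If it is satisfiable, the tree of Sect. 4.3 fails on each sample with probability at most $\eta/2$. Since $n\eta\to\infty$, its error on the dataset is at most $\eta$ with probability $1-o(1)$. This is the Yes case.

The dataset is built in time $2^{O(N^{1-\gamma})}$. Decrease $c$ so that also $6c<\gamma$. An algorithm with runtime $(nm)^{2^{cd}}$ would then decide the formula with bounded error in time $2^{O(N^{1-\gamma+6c})}=2^{o(N)}$, contradicting randomized ETH. □

## 5 Conclusions

Relabeling optimizes the predictions of a robust tree exactly. For the splits, dynamic programming achieves the factor $s^{2/C}$ at slack $C$. Under randomized ETH, for $s=2^d$ and $C\le cd$, this is optimal up to the constant in the exponent, unless the exponent of the runtime grows exponentially with the depth. With slack a large multiple of the depth, an ordinary learner followed by post-processing already loses only a small additive term.

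Our results concern $l_\infty$ attacks and the error on the given dataset. The hard instances have a number of features that is doubly exponential in $d$, so the lower bound says nothing about data with few features. The best constant in the exponent remains open, as does the trade-off for other norms.
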